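# Which Kernels Have Random Fourier Signature Features?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier signature features approximate the signature kernel at a cost linear in the sequence length. Their known guarantees need a sub-Gaussian spectral measure, depend on the 1-variation, and are only pointwise for the two scalable variants. We determine exactly when these features converge uniformly. Consider the full tensor features, their diagonal projection and their tensor random projection on a $p$-variation ball of sequences, $1\le p<2$. All three converge almost surely if the smaller of two independent frequencies has a finite moment of order $2p$, and all three diverge almost surely otherwise. On rough path balls with $2\le p<3$, the condition is a spectral moment of order $2p-2$. For $p=1$ the condition is weaker than a finite first moment. It still excludes the exponential kernel, for which we show that no finite-dimensional feature map works. For polynomial spectral tails we find the exact exponent of each convergence rate. Finally, a reweighting of the frequencies gives the rate $n^{-1/2}$ with sub-Gaussian concentration, at the cost of the diagonal projection.

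## 1. Introduction

Random Fourier features (RFF) [19] replace a translation-invariant kernel by an average over $n$ sampled frequencies. On a compact subset of $\mathbb R^d$ this average converges uniformly, whatever the kernel [10]. Tóth, Oberhauser and Szabó [22] extended the construction to the signature kernel [14], which turns a static kernel on $\mathbb R^d$ into a kernel on sequences. They introduced Random Fourier Signature Features (RFSF) and two compressed variants, the diagonal projection (RFSF-DP) and the tensor random projection (RFSF-TRP). These are defined for every translation-invariant static kernel, but their analysis assumes a sub-Gaussian spectral measure, which rules out the whole Matérn family.

We ask for which static kernels the construction converges uniformly. Three things separate this question from its Euclidean counterpart:

- *Unbounded summands.* A short sequence can make many small oscillations in tune with a large frequency, so one sample can dominate the average.
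- *Interacting frequencies.* A feature of level $m$ depends on $m$ frequencies, and its size is not the product of their separate effects.
- *Rough data.* The 1-variation of a sampled diffusion grows as the grid is refined. A guarantee that is independent of the grid needs a weaker norm.

**Contribution.** Let $w,w'$ be independent samples from the spectral measure. On the 1-variation balls considered in [22], each of the three estimators converges uniformly and almost surely, at any level $m\ge2$, if and only if
$$\mathbb E\big[\min(|w|,|w'|)^2\big]<\infty .$$
We prove the corresponding criterion for every $p<3$, which covers Brownian-type data. We also show that (1) the exponential kernel admits no finite-dimensional uniform approximation at all, (2) for heavy tails RFSF-TRP converges polynomially faster than RFSF-DP, and (3) reweighting removes this loss. The main tool is a deterministic bound in which the frequencies enter in pairs. For $p=1$, only the smaller member of each pair counts.

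**Related Work.** The closest results are those of [22, Sec. 3]: a uniform bound for RFSF on 1-variation balls, and pointwise bounds for RFSF-DP and RFSF-TRP. The uniform bound goes through the second derivatives of the RFF kernel. Sharper results on such derivatives [20, 5] can relax sub-Gaussianity, but this route always needs a second spectral moment. Further variants of RFSF appear in [21], and pointwise infinite-width limits for related random features in [18].

For static kernels, heavy tails are known to obstruct *relative* approximation of kernel distances [7, 8]. For that problem the Matérn threshold is $\nu=1$ [8]. Ours concerns additive error, and the threshold is $\nu=1/2$ when $p=1$. Lack of compactness as an obstruction to finite-dimensional features is a standard argument, used for example in [9]. Importance sampling of frequencies is also well established [1].

Our estimates use the sewing argument [23, 17], controlled paths [11], their discrete versions [2], and greedy partitions [4]. Removing exact forms from iterated integrals goes back to Chen [6]. Here the order of removal is chosen according to the frequencies.

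**Outline.** Section 2 defines the estimators and the balls of sequences. Section 3 states the results, and Section 4 applies them to common kernels. All proofs are in the appendices.

## 2. Prerequisites

**Notation.** We write $[m]=\{1,\dots,m\}$, $\wedge$ and $\vee$ for minimum and maximum, and $|\cdot|$ for the Euclidean norm. The state space $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. For a sequence $x=(x_1,\dots,x_\ell)$ in $\mathcal X$, put $x_{st}=x_t-x_s$ and $\delta f(x_i)=f(x_{i+1})-f(x_i)$. A sum over $\mathbf i$ runs over $1\le i_1<\dots<i_m\le\ell-1$.

Constants $c,C>0$ may depend on $d$, $m$, $\mathcal X$, the kernel, the radius $V$ below and fixed exponents. They never depend on the sample size, the sampled frequencies, the sequences or their lengths.

**Signature Kernels.** The static kernel is $k(a-b)=\int\cos(w\cdot(a-b))\,\Lambda(dw)$, where $\Lambda\ne\delta_0$ is a symmetric probability measure on $\mathbb R^d$. For $\mathbf w=(w_1,\dots,w_m)$ define
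$$F_{\mathbf w}(x)=\sum_{\mathbf i}\prod_{r=1}^m\big(e^{\mathrm iw_r\cdot x_{i_r+1}}-e^{\mathrm iw_r\cdot x_{i_r}}\big),\qquad 
\kappa_{\mathbf w}(x,y)=2^{-m}\sum_{\sigma\in\{\pm1\}^m}F_{\sigma\mathbf w}(x)\overline{F_{\sigma\mathbf w}(y)},$$
where $\sigma\mathbf w=(\sigma_rw_r)_r$. The kernel $\kappa_{\mathbf w}$ is positive semidefinite, and $\kappa_{\mathbf w}(x,x)\ge2^{-m}|F_{\mathbf w}(x)|^2$.

For a function $G(a_1,\dots,a_m,b_1,\dots,b_m)$, define $[G](x,y)$ by differencing $G(x_{i_1},\dots,x_{i_m},y_{i'_1},\dots,y_{i'_m})$ in all $2m$ indices and summing over $\mathbf i,\mathbf i'$. Then $\kappa_{\mathbf w}=[G_{\mathbf w}]$ for $G_{\mathbf w}=\prod_r\cos(w_r\cdot(a_r-b_r))$. The level-$m$ signature kernel of [14, 22] is
$$k_m(x,y)=\int\kappa_{\mathbf w}(x,y)\,\Lambda^{\otimes m}(d\mathbf w)=\int F_{\mathbf w}(x)\overline{F_{\mathbf w}(y)}\,\Lambda^{\otimes m}(d\mathbf w).\tag{2.1}$$

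**Random Fourier Signature Features.** Let $w_q^{(r)}$, for $q\ge1$ and $r\in[m]$, be i.i.d. with law $\Lambda$, and put $\mathbf w_q=(w_q^{(1)},\dots,w_q^{(m)})$. Let $\tilde\Lambda_r$ be the empirical measure of $w^{(r)}_1,\dots,w^{(r)}_n$, and $\tilde\Lambda=\tilde\Lambda_1\otimes\dots\otimes\tilde\Lambda_m$. The three level-$m$ estimators of [22] are
$$\tilde k_n=\int\kappa_{\mathbf w}\,\tilde\Lambda(d\mathbf w),\qquad 
\tilde k_n^{\rm DP}=\frac1n\sum_{q=1}^n\kappa_{\mathbf w_q},\qquad 
\tilde k_n^{\rm TRP}(x,y)=\frac1n\sum_{q=1}^n\Psi_q(x)\Psi_q(y).$$
Here $\Psi_q(x)=\sum_{\mathbf i}\prod_r\delta g_q^{(r)}(x_{i_r})$ and
$$g_q^{(r)}(a)=n^{-1/2}\Big\langle\zeta_q^{(r)},\big(\cos(w_{q'}^{(r)}\cdot a),\sin(w_{q'}^{(r)}\cdot a)\big)_{q'\le n}\Big\rangle .$$
The $\zeta_q^{(r)}$ are independent standard Gaussian vectors in $\mathbb R^{2n}$, independent of the frequencies. Their coupling across different $n$ is arbitrary. Given the frequencies, $\tilde k_n^{\rm TRP}$ has mean $\tilde k_n$. The feature dimensions of the three estimators are $(2n)^m$, $2^mn$ and $n$.

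**Balls of Sequences.** Fix $1\le p<3$. The second-level increments $\mathbb X_{st}=\sum_{s\le i<t}x_{si}\otimes x_{i,i+1}$ satisfy Chen's relation $\mathbb X_{st}=\mathbb X_{su}+\mathbb X_{ut}+x_{su}\otimes x_{ut}$. Define the superadditive function
$$\omega(s,t)=\max_{s=t_0<\dots<t_J=t}\ \sum_j\Big(|x_{t_jt_{j+1}}|^p+\mathbf 1_{\{p\ge2\}}|\mathbb X_{t_jt_{j+1}}|^{p/2}\Big),$$
and put $\|x\|_p=\omega(1,\ell)^{1/p}$. This is the $p$-variation if $p<2$, and the discrete rough path norm otherwise.

For $V>0$, let $\mathcal B$ be the set of sequences in $\mathcal X$, of any length, with $\|x\|_p\le V$. Write $\|K\|_{\mathcal B}=\sup_{x,y\in\mathcal B}|K(x,y)|$. For a positive semidefinite $K$, this equals the supremum over the diagonal.

When $p\ge2$ we assume that $\Lambda$ is not carried by a line through the origin. This is used only for divergence and for lower bounds.

## 3. Uniform Convergence of Random Fourier Signature Features

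**Frequencies enter in pairs.** For $R,R',R_1,\dots,R_m\ge1$, define
$$\chi(R,R')=(R\wedge R')(R\vee R')^{p-1},\qquad H(R_1,\dots,R_m)=\max_{\pi}\prod_{\{r,r'\}\in\pi}\chi(R_r,R_{r'}),$$
where $\pi$ runs over all collections of disjoint pairs in $[m]$, including the empty one.

**Proposition 3.1.** *For all $\mathbf w$ and all $x\in\mathcal B$,*
$$|F_{\mathbf w}(x)|\le C\,H(1\vee|w_1|,\dots,1\vee|w_m|).$$

This is the scalar case of Proposition B.2. For $p=1$ and $m=2$, it replaces the bound of order $|w_1||w_2|$ used in [22] by $1\vee(|w_1|\wedge|w_2|)$. One large frequency is then harmless, and trouble needs two at once.

**The criterion.** Let $w,w'$ be independent with law $\Lambda$, and consider the condition
$$\mathbb E\big[(|w|\wedge|w'|)^{2p}\big]<\infty\ \ \text{ if }1\le p<2,\qquad\quad \mathbb E\big[|w|^{2p-2}\big]<\infty\ \ \text{ if }2\le p<3.\tag{3.1}$$

**Theorem 3.2.** *Let $m\ge2$, and let $\hat k_n$ be any of $\tilde k_n$, $\tilde k_n^{\rm DP}$, $\tilde k_n^{\rm TRP}$.*

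1. *If (3.1) holds, then $\|\hat k_n-k_m\|_{\mathcal B}\to0$ almost surely.*
2. *If (3.1) fails, then $\limsup_n\|\hat k_n-k_m\|_{\mathcal B}=\infty$ almost surely.*

*For $p<2$, condition (3.1) is equivalent to*
$$\int_{|h|\le1}\frac{(1-k(h))^2}{|h|^{d+2p}}\,dh<\infty.\tag{3.2}$$

The proof is in Appendix D, as are those of the other theorems. The criterion does not depend on the level, the radius or the estimator.

The same dichotomy holds for the truncated kernels $\sum_{m\le M}k_m$ with $M\ge2$. Indeed, the proof of part 1 covers $m=1$, the proof of part 2 shows that the estimator itself is unbounded in $n$, and every level is nonnegative on the diagonal.

**Kernels without finite-dimensional features.** One might hope to cure the divergence with other features. For the standard kernels that violate (3.2), this is impossible.

**Theorem 3.3.** *Let $m\ge2$ and $p<2$, and suppose that $\limsup_{h\to0}(1-k(h))/|h|^p>0$. There is $c>0$ such that, for every $D$ and every map $\Phi:\mathcal B\to\mathbb R^D$,*
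$$\sup_{x,y\in\mathcal B}\big|\langle\Phi(x),\Phi(y)\rangle-k_m(x,y)\big|\ge c .$$

**Rates.** The three estimators converge under the same condition, but not at the same speed. Put $\bar p=p\vee(2p-2)$. If $\Lambda(|w|>t)\asymp t^{-\alpha}$, then (3.1) holds exactly when $\alpha>\bar p$.

**Theorem 3.4.** *Let $m\ge2$, and suppose that $ct^{-\alpha}\le\Lambda(|w|>t)\le Ct^{-\alpha}$ for $t\ge1$, where $\alpha>\bar p$. Define*
$$\theta^*=1-\frac{2p-(\alpha\wedge2)}{\alpha}\ \ \text{ for }\tilde k_n\text{ and }\tilde k_n^{\rm TRP},\qquad\quad\theta^*=1-\frac{\bar p}{\alpha}\ \ \text{ for }\tilde k_n^{\rm DP}.$$
*For each estimator $\hat k_n$, each $\theta\in[0,1/2]$ with $\theta<\theta^*$, and all large $n$,*
$$c\,n^{-(\theta^*\wedge\frac12)}\ \le\ \mathbb E\|\hat k_n-k_m\|_{\mathcal B}\ \le\ C_\theta\,n^{-\theta}.$$
*The upper bound needs only the upper bound on the tail.*

The error is therefore of exact order $n^{-1/2}$ when $\theta^*>1/2$, and it is $n^{-\theta^*+o(1)}$ otherwise. Among the three estimators, RFSF-TRP has the weakest tail bound in [22]. In expected uniform error it has the same exponent as the full tensor, with $n$ coordinates instead of $(2n)^m$. For $p<\alpha\le2$, its $\theta^*$ is twice that of RFSF-DP.

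**Reweighting.** The slow rates come from rare large frequencies. They disappear if these frequencies are sampled more often and given less weight.

**Definition 3.5.** Suppose that $\mathbb E|w|^{\bar p}<\infty$. Let $\rho(w)$ be proportional to $(1+|w|^2)^{\bar p/2}$, normalized so that $\Lambda^\star=\rho\Lambda$ is a probability measure. With the $w_q^{(r)}$ drawn independently from $\Lambda^\star$, the *weighted diagonal projection* is
$$\tilde k_n^\star=\frac1n\sum_{q=1}^n\frac{\kappa_{\mathbf w_q}}{\rho(w_q^{(1)})\cdots\rho(w_q^{(m)})}.$$

**Theorem 3.6.** *Suppose that $\mathbb E|w|^\alpha<\infty$ for some $\alpha>\bar p$. Then $\tilde k_n^\star$ is unbiased, and for all $n\geq1$ and $t\ge0$,*
$$\mathbb P\Big[\|\tilde k_n^\star-k_m\|_{\mathcal B}\ge\frac{C(1+t)}{\sqrt n}\Big]\le e^{-t^2}.$$

At a fixed accuracy, the failure probability is thus $e^{-cn}$ for large $n$, uniformly over the ball. The bound for RFSF-DP in [22] is $e^{-cn^{1/m}}$, for a single pair of sequences and sub-Gaussian $\Lambda$.

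**Remark 3.7.** To compute the weighted features, multiply each static feature $(\cos(w\cdot a),\sin(w\cdot a))$ by $\rho(w)^{-1/2}$ and run the RFSF-DP algorithm. The complexity is unchanged.

## 4. Examples

**Gaussian kernel.** All spectral moments are finite. Hence all three estimators have expected uniform error $O(n^{-1/2})$ for every $p<3$. For $p>2$, the norm $\|x\|_p$ of a sampled bounded martingale is tight uniformly over sampling grids, by Lépingle's inequality and [15]. The number of frequencies therefore need not grow as such data are sampled more finely.

**Matérn kernels.** At unit scale the spectral density is proportional to $(1+|w|^2)^{-\nu-d/2}$. So $\alpha=2\nu$, and the features converge exactly when $\nu>\frac p2\vee(p-1)$. The measure $\Lambda^\star$ is the Matérn spectral measure of smoothness $\nu-\bar p/2$. For $p=1$, the expected errors are as follows, up to factors $n^{o(1)}$.

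| Smoothness | RFSF and RFSF-TRP | RFSF-DP | Weighted (upper bound) |
|---|---|---|---|
| $\frac12<\nu<\frac23$ | $n^{-(2-1/\nu)}$ | $n^{-(1-1/(2\nu))}$ | $n^{-1/2}$ |
| $\frac23\le\nu<1$ | $n^{-1/2}$ | $n^{-(1-1/(2\nu))}$ | $n^{-1/2}$ |
| $\nu\ge1$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

For $\nu\le p/2<1$ we have $1-k(h)\asymp|h|^{2\nu}$ near zero, so Theorem 3.3 applies. Within this family and for $p<2$, the features of [22] thus converge whenever any finite-dimensional features can.

**Exponential kernel.** For $k(h)=e^{-|h|}$ and $p=1$, approximation fails even though $k_2$ is bounded on $\mathcal B$. To see the boundedness, let $\varphi_j$ be the feature vector of $x_j$, and put $S=\sum_j(\varphi_j-\varphi_1)\otimes\delta\varphi_j$. Then
$$S+S^\top=(\varphi_\ell-\varphi_1)^{\otimes2}-\sum_j(\delta\varphi_j)^{\otimes2}$$
has norm at most $2+2V$. Since $k$ is 1-Lipschitz, $|\langle\varphi_i-\varphi_1,\delta\varphi_j\rangle|\le2|x_{j,j+1}|$, so $|\langle S,S^\top\rangle|\le4V^2$. Hence $k_2(x,x)=\|S\|^2\le2(1+V)^2+4V^2$.

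**A kernel with no first spectral moment.** On $\mathbb R$, let $k(h)$ be proportional to $\sum_{j\ge1}j^{-1}2^{-j}\cos(2^jh)$. Then $\Lambda(|w|>t)\asymp(t\log t)^{-1}$ for large $t$. So $\mathbb E|w|=\infty$, while (3.1) holds for $p=1$.

## 5. Conclusion

One moment condition decides whether random Fourier signature features converge uniformly, and it is the same for all three constructions and all levels above the first. Near the threshold their rates differ, and reweighting restores the Monte Carlo rate. We have not tracked how the constants depend on the dimension and the level. The factors $n^{o(1)}$ in the heavy-tailed rates, and the range $p\ge3$, remain open.

## References

[1] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, *Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees*, ICML, 2017.

[2] C. Bayer, P. K. Friz, and N. Tapia, *Stability of deep neural networks via discrete rough paths*, SIAM J. Math. Data Sci., 5 (2023).

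[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[4] T. Cass, C. Litterer, and T. Lyons, *Integrability and tail estimates for Gaussian rough differential equations*, Ann. Probab., 41 (2013).

[5] L. Chamakh, E. Gobet, and Z. Szabó, *Orlicz random Fourier features*, J. Mach. Learn. Res., 21 (2020).

[6] K.-T. Chen, *Iterated path integrals*, Bull. Amer. Math. Soc., 83 (1977).

[7] K. Cheng, S. H.-C. Jiang, L. Wei, and Z. Wei, *On the relative error of random Fourier features for preserving kernel distance*, ICLR, 2023.

[8] S. Dutta and K. Dutta, *Low-dimensional embeddings for Gaussian scale-mixture kernels on manifolds*, arXiv:2612.50511.

[9] C. Fanning and M. Aktas, *Gaussian kernels on virtual persistence diagrams*, arXiv:2602.15153.

[10] A. Feuerverger and R. A. Mureika, *The empirical characteristic function and its applications*, Ann. Statist., 5 (1977).

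[11] M. Gubinelli, *Controlling rough paths*, J. Funct. Anal., 216 (2004).

[12] W. Hoeffding, *The strong law of large numbers for U-statistics*, Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.

[13] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[14] F. J. Király and H. Oberhauser, *Kernels for sequentially ordered data*, J. Mach. Learn. Res., 20 (2019).

[15] V. Kovač and P. Zorin-Kranich, *Variational estimates for martingale paraproducts*, Electron. Commun. Probab., 24 (2019).

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[17] T. Lyons, *Differential equations driven by rough signals*, Rev. Mat. Iberoamericana, 14 (1998).

[18] F. Piatti, T. Cass, and W. F. Turner, *Random controlled differential equations*, arXiv:2512.23670.

[19] A. Rahimi and B. Recht, *Random features for large-scale kernel machines*, NIPS, 2007.

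[20] B. Sriperumbudur and Z. Szabó, *Optimal rates for random Fourier features*, NIPS, 2015.

[21] C. Tóth, D. J. Dela Cruz, and H. Oberhauser, *A user's guide to KSig: GPU-accelerated computation of the signature kernel*, arXiv:2501.07145.

[22] C. Tóth, H. Oberhauser, and Z. Szabó, *Random Fourier signature features*, arXiv:2311.12214.

[23] L. C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math., 67 (1936).

## Appendix A. Classic Tools

**Probabilistic inequalities.** We use three standard facts.

- *Symmetrization* [16, Lemma 6.3]. For independent, centred, integrable $X_q$ in a separable Banach space and independent random signs $\sigma_q$, the quantities $\mathbb E\|\sum X_q\|$ and $\mathbb E\|\sum\sigma_qX_q\|$ differ by a factor of at most 2. By Jensen's inequality, the second is at least $\mathbb E\max_q\|X_q\|$.
- *Hypercontractivity* [13, Thm. 5.10]. A polynomial $P$ of degree at most $D$ in Gaussian variables satisfies $\|P\|_\gamma\le(\gamma-1)^{D/2}\|P\|_2$ for $\gamma\ge2$.
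- *Bounded differences* [3, Thm. 6.2]. Suppose that changing one of $n$ independent arguments changes $f$ by at most $K/n$. Then $\mathbb P[f-\mathbb Ef\ge t]\le e^{-2nt^2/K^2}$.

**Lemma A.1 (Strong law for product samples).** *If $g\in L^1(\Lambda^{\otimes m})$, then $\int g\,d\tilde\Lambda\to\int g\,d\Lambda^{\otimes m}$ almost surely.*

*Proof.* Group the tuples $(q_1,\dots,q_m)\in[n]^m$ by their pattern of coincidences. The average over each group is a U-statistic in the i.i.d. vectors $\mathbf w_q$. Its kernel is integrable with mean $\int g\,d\Lambda^{\otimes m}$, because the components of $\mathbf w_q$ are independent. Such U-statistics converge almost surely to their mean [12], and $\int g\,d\tilde\Lambda$ is a convex combination of them. ∎

**Lemma A.2 (Averages of rare terms).** *Let $X_q$ be i.i.d. jointly measurable random functions on a probability space. Suppose that they are bounded by $K$ and vanish identically with probability at least $1-\lambda$. For $2\le\gamma<\infty$ and $0\le\theta\le1/2$,*
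$$\mathbb E\Big\|\frac1n\sum_{q\le n}(X_q-\mathbb EX_q)\Big\|_{L^\gamma}\le C_\gamma K\,n^{-\theta}\lambda^{1-\theta}.$$

*Proof.* The triangle inequality gives the bound $2K\lambda$. Symmetrization, followed by Jensen's and Khintchine's inequalities for the signs, gives $C_\gamma Kn^{-1}\mathbb E\sqrt N$, where $N$ counts the nonzero $X_q$. This is at most $C_\gamma K\sqrt{\lambda/n}$. Take the geometric mean of the two bounds with weights $1-2\theta$ and $2\theta$. ∎

**Sewing.** The following is the discrete form of Young's argument.

**Lemma A.3 (Discrete sewing).** *Let $\omega$ be superadditive and $\vartheta>1$. Suppose that $\|\Theta_{st}-\Theta_{su}-\Theta_{ut}\|\le K\omega(s,t)^\vartheta$ for all $s<u<t$ in an integer interval. Then, on that interval,*
$$\Big\|\sum_{s\le i<t}\Theta_{i,i+1}-\Theta_{st}\Big\|\le C_\vartheta K\omega(s,t)^\vartheta .$$

*Proof.* A partition of $[s,t]$ with $N$ interior points has one whose neighbours $s',t'$ satisfy $\omega(s',t')\le2\omega(s,t)/N$. Remove such points one at a time and sum $(2/N)^\vartheta$ over $N$. ∎

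## Appendix B. Bounds on Signature Features

Let $\tau$ be the probability measure on $\mathbb R^d$ with density $\tau(z)$ proportional to $(1+|z|)^{-d-1}$. Fix $\gamma\in[2,\infty]$, with conjugate exponent $\gamma'$. Unlabelled norms in this appendix are those of the complex spaces $L^{\gamma'}(\tau^{\otimes j})$, $j\ge0$. With $(f\otimes g)(z,z')=f(z)g(z')$, they satisfy $\|f\otimes g\|=\|f\|\|g\|$.

**One summation.** Fix $x\in\mathcal B$ and put $v_{st}=\omega(s,t)^{1/p}\le V$. We say that a sequence $Z$ has *size at most $K$* if $\|Z_t\|\le K$ and $\|Z_{st}\|\le Kv_{st}$ for all $s\le t$. When $p\ge2$, we also require linear maps $Z'_t$ on $\mathbb R^d$ with
$$\|Z'_t\|\le K,\qquad\|Z'_{st}\|\le Kv_{st},\qquad\|Z_{st}-Z'_sx_{st}\|\le Kv_{st}^2 .$$

**Lemma B.1 (Cost of one summation).** *Let $1\le R\le L$, and let $\Xi$ be smooth on $\mathcal X^2$ with $\|\Xi(a,b)\|\le R|a-b|$. Suppose that $\|D^j\Xi(a,b)\|\le RL^{j-1}$ for $j=1,2,3$ whenever $|a-b|\le1/L$. If $Z$ has size at most 1, then*
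$$Y_t=\sum_{i<t}Z_i\otimes\Xi(x_i,x_{i+1})$$
*has size at most $CRL^{p-1}$.*

*Proof.* Call $[s,t]$ *short* if $Lv_{st}\le1$, and *long* otherwise. On a short interval, the derivative bounds hold at all pairs of points in the convex hull of $x_s,\dots,x_t$.

*Short intervals, $p<2$.* Put $\Theta_{st}=Z_s\otimes\Xi(x_s,x_t)$, so that $Y_{st}=\sum_{s\le i<t}\Theta_{i,i+1}$. Since $\Xi$ vanishes on the diagonal,
$$\begin{aligned}\Theta_{st}-\Theta_{su}-\Theta_{ut}={}&-Z_s\otimes\int_0^1\!\!\int_0^1D_1D_2\Xi(x_s+\sigma x_{su},x_u+\sigma'x_{ut})[x_{su}\otimes x_{ut}]\,d\sigma\,d\sigma'\\&-Z_{su}\otimes\Xi(x_u,x_t).\end{aligned}\tag{B.1}$$
This is $O(RLv_{st}^2)$. Lemma A.3 with $\vartheta=2/p$ gives
$$\|Y_{st}\|\le Rv_{st}+CRLv_{st}^2\le CRv_{st}.\tag{B.2}$$

*Short intervals, $p\ge2$.* Define $Y'_s=Z_s\otimes D_2\Xi(x_s,x_s)$ and
$$Q_s[e\otimes e']=Z_s\otimes D_1D_2\Xi(x_s,x_s)[e\otimes e']+Z'_se\otimes D_2\Xi(x_s,x_s)e' .$$
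The derivative bounds along the diagonal give, for all intervals,
$$\|Y'_s\|\le R,\qquad\|Y'_{st}\|\le CRLv_{st},\qquad\|Q_s\|\le CRL,\qquad\|Q_{st}\|\le CRL^2v_{st}.\tag{B.3}$$
On a short interval, Taylor expansion shows that (B.1) equals $-Q_s[x_{su}\otimes x_{ut}]+O(RL^2v_{st}^3)$. By Chen's relation,
$$Q_s\mathbb X_{st}-Q_s\mathbb X_{su}-Q_u\mathbb X_{ut}=Q_s[x_{su}\otimes x_{ut}]-Q_{su}\mathbb X_{ut}.$$
So Lemma A.3 applies to $\Theta_{st}+Q_s\mathbb X_{st}$, with $K=CRL^2$ and $\vartheta=3/p$. Since $\mathbb X_{i,i+1}=0$, the one-step sums are again $Y_{st}$. As $\Theta_{st}=Y'_sx_{st}+O(RLv_{st}^2)$, we obtain
$$\|Y_{st}-Y'_sx_{st}\|\le CRLv_{st}^2+CRL^2v_{st}^3\le CRLv_{st}^2.\tag{B.4}$$
In particular (B.2) holds in this case too.

*Long intervals.* Put $t_0=s$. Let $t_{j+1}\le t$ be the first index for which $[t_j,t_{j+1}]$ is long, or $t$ if there is none. By superadditivity, the number of pieces satisfies $J\le1+L^pv_{st}^p\le2L^pv_{st}^p$. Each piece is a short interval, possibly a single point, followed by one step. So (B.2), the bound on $\|\Xi\|$ and Hölder's inequality give
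$$\|Y_{st}\|\le CR\sum_jv_{t_jt_{j+1}}\le CRJ^{1-1/p}v_{st}\le CRL^{p-1}v_{st}^p.\tag{B.5}$$

*Conclusion.* Since $v_{st}\le V$ and $Y_1=0$, (B.2) and (B.5) give the required bounds on $Y_{st}$ and $Y_t$. If $p\ge2$, then $L\le L^{p-1}$, and on long intervals $\|Y'_sx_{st}\|\le RLv_{st}^2$. The remaining bounds then follow from (B.3)–(B.5). ∎

**Iterated sums.** We now remove the largest frequencies by telescoping, and apply Lemma B.1 only to the summations that remain.

**Proposition B.2 (Pairing bound).** *Let $f_r:\mathcal X\to L^{\gamma'}(\tau)$ be smooth, with $\|D^jf_r\|\le R_r^j$ for $0\le j\le3$, where $R_r\ge1$. Then, for $x\in\mathcal B$,*
$$\Big\|\sum_{\mathbf i}\delta f_1(x_{i_1})\otimes\dots\otimes\delta f_m(x_{i_m})\Big\|\le C\,H(R_1,\dots,R_m).$$

*Proof.* A *block* is an interval $I\subseteq[m]$ with a distinguished centre $r_0\in I$. Attach to it the function
$$\Xi_I(a,b)=\bigotimes_{r\in I,\,r<r_0}f_r(a)\ \otimes\ \big(f_{r_0}(b)-f_{r_0}(a)\big)\ \otimes\bigotimes_{r\in I,\,r>r_0}f_r(b).$$
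Consider expressions of the form
$$\pm\,u\otimes\Big(\sum_{i_1<\dots<i_J}\Xi_{I_1}(x_{i_1},x_{i_1+1})\otimes\dots\otimes\Xi_{I_J}(x_{i_J},x_{i_J+1})\Big)\otimes u',\tag{B.6}$$
where the blocks are consecutive and $\|u\|,\|u'\|\le1$. The sum in the statement has this form, with $m$ singleton blocks.

If (B.6) contains a singleton block, choose the singleton $\{r\}$ with the largest $R_r$. Let $i^-<i^+$ be the summation indices of its neighbours. Take $i^-=0$ or $i^+=\ell$ if the corresponding neighbour is missing. Then
$$\sum_{i^-<i<i^+}\delta f_r(x_i)=f_r(x_{i^+})-f_r(x_{i^-+1}),$$
and this also holds when $i^+=i^-+1$. So (B.6) splits into two expressions of the same form. In each of them, $r$ has joined a neighbouring block, which keeps its centre, or has been absorbed into $u$ or $u'$.

A singleton can only be joined by an index whose $R_r$ is at least its own. Hence every block with more than one element contains some $r\ne r_0$ with $R_r\ge R_{r_0}$.

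Repeating this step leaves at most $2^m$ expressions without singletons. For a block $I$ in one of them, put $R=R_{r_0}$ and $L=\max_{r\in I\setminus\{r_0\}}R_r\ge R$. By the Leibniz rule,
$$\|D^j\Xi_I(a,b)\|\le C\big(RL^{j-1}+R|a-b|L^j\big),\qquad j=1,2,3,$$
and $\|\Xi_I(a,b)\|\le R|a-b|$. So a constant multiple of $\Xi_I$ satisfies the hypotheses of Lemma B.1.

Apply that lemma $J$ times, starting from $Z\equiv1$. Each block contributes the factor $CRL^{p-1}=C\chi(R_{r_0},R_r)$ for a pair $\{r_0,r\}\subseteq I$. These pairs are disjoint, which proves the claim. ∎

Taking $f_r(a)$ to be the constant function $e^{\mathrm iw_r\cdot a}$ proves Proposition 3.1.

**Band-limited kernels.** For $\mathbf j\in\{0,1,\dots\}^m$, write $|\mathbf j|=\sum_r j_r$ and $H_{\mathbf j}=H(2^{j_1},\dots,2^{j_m})$. Since $\chi(R,R')^2\le(RR')^{\bar p}$, we have
$$H_{\mathbf j}^2\le2^{\bar p|\mathbf j|}.\tag{B.7}$$
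The next estimate, of Nikolskii type, replaces the supremum over sequences by an integral.

**Corollary B.3 (From suprema to integrals).** *Let $G$ be the Fourier transform of a finite complex measure. Suppose that its frequencies have norm at most $2^{j_r}$ in the variable $a_r$, and at most $2^{l_r}$ in $b_r$. With $\epsilon=d/\gamma$,*
$$\|[G]\|_{\mathcal B}\le C_\gamma\,H_{\mathbf j}H_{\mathbf l}\,2^{\epsilon(|\mathbf j|+|\mathbf l|)}\,\|G\|_{L^\gamma(\tau^{\otimes2m})}.$$

*Proof.* Let $\eta$ be a Schwartz function with $\int\eta(z)e^{\mathrm iw\cdot z}dz=1$ for $|w|\le1$. Put $\phi_R(a)(z)=R^d\eta(R(z-a))/\tau(z)$. Then $\int\phi_R(a)(z)e^{\mathrm iw\cdot z}\tau(dz)=e^{\mathrm iw\cdot a}$ for $|w|\le R$. By Fubini's theorem,
$$[G](x,y)=\int G\cdot\big(S_{\mathbf j}(x)\otimes S_{\mathbf l}(y)\big)\,d\tau^{\otimes2m},\qquad S_{\mathbf j}(x)=\sum_{\mathbf i}\bigotimes_r\delta\phi_{2^{j_r}}(x_{i_r}).$$
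A change of variables gives $\|D^j\phi_R(a)\|\le CR^{j+\epsilon}$ for $a\in\mathcal X$, $R\ge1$ and $j\le3$. So Proposition B.2 gives $\|S_{\mathbf j}(x)\|\le C2^{\epsilon|\mathbf j|}H_{\mathbf j}$. Hölder's inequality finishes the proof. ∎

## Appendix C. Test Sequences

The lower bounds come from sequences that repeat one small loop many times.

**Lemma C.1 (Resonant sequences).** *Let $m\ge2$. There are $R_0\ge1$ and bounded sets $A_1,A_2$ of positive $\Lambda$-measure with the following properties.*

*(a) Let $p<2$. For $R\ge R_0$ and $|h|\le1/R$ there is $z_{R,h}\in\mathcal B$ such that*
$$|F_{\mathbf w}(z_{R,h})|^2\ge cR^{2p}(1-\cos w_1\cdot h)(1-\cos w_2\cdot h)$$
*for all $w_1,w_2\in\mathbb R^d$ and $w_3,\dots,w_m\in A_1$. Moreover, for every fixed $\mathbf w\in(\mathbb R^d)^m$, we have $F_{\mathbf w}(z_{R,h})\to0$ as $R\to\infty$, uniformly in $h$.*

*(b) Let $p\ge2$. For each $w_1$ with $|w_1|\ge R_0$ there are $z\in\mathcal B$ and $i\in\{1,2\}$ such that $|F_{\mathbf w}(z)|^2\ge c|w_1|^{2p-2}$ for all $w_2\in A_i$ and $w_3,\dots,w_m\in A_1$.*

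*Proof.* *Setup.* Translations do not change $|F_{\mathbf w}|$, so assume that $0$ is interior to $\mathcal X$. Pick $\xi_1\ne0$ in the support of $\Lambda$. If $p\ge2$, pick a linearly independent $\xi_2$ in the support. Otherwise put $\xi_2=\xi_1$. Choose a small $h_0$ with $0<\xi_1\cdot h_0<\pi$. The *tail* is the sequence $(0,h_0,0,h_0,\dots)$ with $m-2$ steps.

Let $A_i$ be a sufficiently small ball around $\xi_i$. Then $|e^{\mathrm iw\cdot h_0}-1|\ge c$ on $A_1$. If $p\ge2$, then for every unit vector $e$ there are $i$ and a unit vector $e'\perp e$ with $w\cdot e'\ge c$ on $A_i$. This holds because $\min_e\max_i\operatorname{dist}(\xi_i,\mathbb Re)>0$.

Our sequences $z$ consist of $N=\lfloor c_0R^p\rfloor$ copies of a loop based at $0$, followed by the tail. In each case we check that the repeated loop has $\omega\le CNR^{-p}$. By Chen's relation, the norm of a concatenation of two sequences is at most a constant times the sum of their norms. So $z\in\mathcal B$ once $c_0$ and $h_0$ are small.

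Associate with a sequence the unit upper triangular matrix with entries $F_{(w_{r+1},\dots,w_{r'})}$, for $0\le r<r'\le m$. Concatenation multiplies these matrices. Write $\mathrm{Id}+U$ for the matrix of the loop and $T$ for that of the tail. Then
$$F_{\mathbf w}(z)=\big[(\mathrm{Id}+U)^NT\big]_{0m}.$$
Since the loop is closed, $U_{r,r+1}=0$. The entries of $T$ are bounded, $T_{0m}=T_{1m}=0$, and $|T_{2m}|\ge c$ when $w_3,\dots,w_m\in A_1$. Suppose that the entries of $U$ in the rows $r\ge2$ have modulus at most $\mu\le1/N$. The binomial expansion then gives
$$|F_{\mathbf w}(z)-NU_{02}T_{2m}|\le CN\Big(\max_{r\ge3}|U_{0r}|+N\mu|U_{02}|\Big).\tag{C.1}$$

*Proof of (a).* Use the loop $(0,h,0)$. Its $N$-fold repetition has $\omega\le2NR^{-p}$. With $u_r=e^{\mathrm iw_r\cdot h}-1$, the only nonzero entries of $U$ are $U_{r-1,r+1}=-u_ru_{r+1}$. We may take $\mu=CR^{-2}$, so $N\mu\to0$. Then (C.1) gives $|F_{\mathbf w}(z)|\ge cN|u_1u_2|$ for large $R$, which is the stated bound.

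For fixed $\mathbf w$, all entries of $U$ are $O(R^{-2})$. Hence $(\mathrm{Id}+U)^N\to\mathrm{Id}$ and $F_{\mathbf w}(z)\to T_{0m}=0$.

*Proof of (b).* Put $R=|w_1|$ and $e=w_1/R$, and take $i$ and $e'$ as above. In the plane with basis $(e,e')$, let the loop $\Gamma$ run around $[0,\pi/R]^2$ counterclockwise, and then around $[-\pi/R,0]\times[0,\pi/R]$ clockwise. We first treat $\Gamma$ as a continuous path, with iterated integrals in place of iterated sums.

The loop is closed and has zero signed area, so its first- and second-level increments vanish. By Chen's relation, an arc of length $l$ of the repeated loop satisfies
$$|x_{st}|^p+|\mathbb X_{st}|^{p/2}\le C(l\wedge R^{-1})^p\le CR^{1-p}l .$$
The total length is $8\pi N/R$, so $\omega\le CNR^{-p}$.

Let $n_\Gamma$ be the winding number. By Stokes' theorem,
$$F_{(w,w')}(\Gamma)=-\big((w\cdot e)(w'\cdot e')-(w\cdot e')(w'\cdot e)\big)\iint n_\Gamma(a)\,e^{\mathrm i(w+w')\cdot a}\,da .$$
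For bounded $w,w'$ this is $O(R^{-3})$, since $\iint n_\Gamma=0$. Features of level at least three with bounded frequencies are also $O(R^{-3})$, since $\Gamma$ has length $O(1/R)$. So we may take $\mu=CR^{-3}$, and $N\mu\to0$.

Next, $\iint n_\Gamma(a)e^{\mathrm iw_1\cdot a}da=4\pi\mathrm i/R^2$, which gives
$$U_{02}=-4\pi\mathrm i\,(w_2\cdot e')/R+O(R^{-2}).$$
Bounding by the product of the total variations gives $U_{0r}=O(R^{-2})$ for $r\ge3$. So (C.1) yields $|F_{\mathbf w}|\ge cN/R\ge cR^{p-1}$.

Finally, sample the repeated loop on a fine grid. As the mesh tends to zero, the iterated sums converge to the iterated integrals, uniformly for bounded frequencies. Each $\mathbb X_{st}$ changes by at most the mesh times the length of its arc. Since $p/2\ge1$, both the bound on $\omega$ and the bound on $F_{\mathbf w}$ persist for a sufficiently fine grid. ∎

**Lemma C.2 (Averaging over the step).** *If $h$ is uniform on the ball of radius $1/R$, then*
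$$\mathbb E_h\big[(1-\cos w\cdot h)(1-\cos w'\cdot h)\big]\ge c\,\Big(1\wedge\frac{|w|}R\Big)^2\Big(1\wedge\frac{|w'|}R\Big)^2 .$$

*Proof.* We may assume that $w,w'\ne0$. Write $w\cdot h=t\xi$, where $t=|w|/R$ and $\xi$ has a bounded density on $[-1,1]$ that depends only on $d$. For $\epsilon<1$, the event $\operatorname{dist}(t\xi,2\pi\mathbb Z)\le\epsilon(1\wedge t)$ has probability at most $C\epsilon$. The same holds for $w'$. If $C\epsilon\le1/3$, then neither event occurs with probability at least $1/3$. ∎

Combining the two lemmas gives the following for $p<2$, $R\ge R_0$ and every finite measure $\mu$ on $(\mathbb R^d)^m$:
$$\Big\|\int\kappa_{\mathbf w}\,d\mu\Big\|_{\mathcal B}\ge cR^{2p}\int\Big(1\wedge\frac{|w_1|}R\Big)^2\Big(1\wedge\frac{|w_2|}R\Big)^2\prod_{r\ge3}\mathbf 1_{A_1}(w_r)\,d\mu.\tag{C.2}$$

## Appendix D. Proofs of the Main Results

Let $\Omega_0=\{|w|\le1\}$ and $\Omega_j=\{2^{j-1}<|w|\le2^j\}$ for $j\ge1$, and put $\Omega_{\mathbf j}=\prod_r\Omega_{j_r}$. Write $\lambda_j=\Lambda(\Omega_j)$, $\lambda_{\mathbf j}=\prod_r\lambda_{j_r}$ and $\tilde\lambda_{\mathbf j}=\tilde\Lambda(\Omega_{\mathbf j})$.

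**Lemma D.1 (Forms of the criterion).** *Condition (3.1) implies $\sum_{\mathbf j}H_{\mathbf j}^2\lambda_{\mathbf j}<\infty$ and $\Lambda(|w|>t)\le C/t$. For $p<2$, it is equivalent to (3.2).*

*Proof.* The tail bound is Markov's inequality. For $p\ge2$, the series converges by (B.7).

Let $p<2$. Restricting (3.1) to the event that $w$ and $w'$ lie in the same shell shows that $\beta_j=2^{pj}\lambda_j$ is square summable. Hence
$$\sum_{j,l}(1+|j-l|)\,\chi(2^j,2^l)^2\lambda_j\lambda_l=\sum_{j,l}(1+|j-l|)\,2^{-(2-p)|j-l|}\beta_j\beta_l<\infty.\tag{D.1}$$
Bound the maximum in $H_{\mathbf j}^2$ by the sum over $\pi$. For each $\pi$, the sum over $\mathbf j$ factorizes, and it is finite by (D.1).

We have $(1-k(h))^2=\mathbb E[(1-\cos w\cdot h)(1-\cos w'\cdot h)]$. For $w\in\Omega_j$ and $w'\in\Omega_l$, the integral of this product against $|h|^{-d-2p}$ over the unit ball is at most
$$C\int_0^1(1\wedge2^jt)^2(1\wedge2^lt)^2\,t^{-1-2p}\,dt\le C(1+|j-l|)\,\chi(2^j,2^l)^2 .$$
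To see this, split the integral at $2^{-j}$ and $2^{-l}$. So (D.1) gives (3.2).

Conversely, suppose that $R=|w|\wedge|w'|\ge1$. Lemma C.2 bounds the integral over $|h|\le1/R$ from below by $cR^{2p}$. So (3.2) implies (3.1). ∎

**Proof of Theorem 3.2, part 1.** *RFSF and RFSF-DP.* Corollary B.3 with $\gamma=\infty$ gives
$$\|\kappa_{\mathbf w}\|_{\mathcal B}\le CH_{\mathbf j}^2\qquad\text{for }\mathbf w\in\Omega_{\mathbf j}.\tag{D.2}$$
Applied to $G_{\mathbf w}-G_{\mathbf w'}$ with $\gamma=2$, it shows that $\mathbf w\mapsto\kappa_{\mathbf w}$ is continuous for $\|\cdot\|_{\mathcal B}$. By Lemma D.1, this map is Bochner integrable, with mean $k_m$.

Given $\eta>0$, choose a finite sum $\kappa'_{\mathbf w}=\sum_a\mathbf 1_{E_a}(\mathbf w)K_a$ of bounded kernels with $\mathbb E\|\kappa_{\mathbf w}-\kappa'_{\mathbf w}\|_{\mathcal B}\le\eta$. Apply Lemma A.1 to each $\mathbf 1_{E_a}$ and to $\|\kappa_{\mathbf w}-\kappa'_{\mathbf w}\|_{\mathcal B}$. This gives $\limsup_n\|\tilde k_n-k_m\|_{\mathcal B}\le2\eta$ almost surely. The ordinary strong law gives the same for $\tilde k_n^{\rm DP}$.

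*RFSF-TRP.* Condition on all frequencies, and write $\mathbb E_\zeta$ for the remaining expectation. Split $g_q^{(r)}=\sum_jg_{q,j}^{(r)}$ according to the shell of each frequency. Then $g_{q,j}^{(r)}(a)$ is a centred Gaussian with variance $\tilde\Lambda_r(\Omega_j)$. We have $\tilde k_n^{\rm TRP}-\tilde k_n=\sum_{\mathbf j,\mathbf l}[G_{\mathbf j\mathbf l}]$, where
$$G_{\mathbf j\mathbf l}=\frac1n\sum_{q\le n}(X_q-\mathbb E_\zeta X_q),\qquad X_q=\prod_rg_{q,j_r}^{(r)}(a_r)\,g_{q,l_r}^{(r)}(b_r).$$
At each point, $G_{\mathbf j\mathbf l}$ is a centred Gaussian polynomial of degree at most $2m$, with variance at most $3^m\tilde\lambda_{\mathbf j}\tilde\lambda_{\mathbf l}/n$.

Let $\gamma<\infty$ and $\epsilon=d/\gamma$. Corollary B.3, Fubini's theorem and hypercontractivity give the first inequality below, and Cauchy–Schwarz gives the second:
$$\big(\mathbb E_\zeta\|\tilde k_n^{\rm TRP}-\tilde k_n\|_{\mathcal B}^\gamma\big)^{1/\gamma}\le\frac C{\sqrt n}\Big(\sum_{\mathbf j}2^{\epsilon|\mathbf j|}H_{\mathbf j}\tilde\lambda_{\mathbf j}^{1/2}\Big)^2\le\frac C{\sqrt n}\sum_{\mathbf j}2^{3\epsilon|\mathbf j|}H_{\mathbf j}^2\tilde\lambda_{\mathbf j}.\tag{D.3}$$

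By Lemmas D.1 and A.1, the sum $\sum_{\mathbf j}H_{\mathbf j}^2\tilde\lambda_{\mathbf j}$ is almost surely bounded in $n$. Also $\sum_q\Lambda(|w|>q^2)<\infty$. So almost surely, for large $n$, all frequencies in use have norm at most $n^2$, and only terms with $2^{|\mathbf j|}\le(2n^2)^m$ occur.

Take $\gamma=24md$. Then (D.3) is $O(n^{-1/4})$, and its $\gamma$-th power is summable in $n$. Hence $\|\tilde k_n^{\rm TRP}-\tilde k_n\|_{\mathcal B}\to0$ almost surely. ∎

**Proof of Theorem 3.2, part 2.** Each estimator is bounded on $\mathcal B^2$ for each $n$, by Corollary B.3. If $\|k_m\|_{\mathcal B}=\infty$, the error is therefore always infinite. So it suffices to show that $\limsup_n\|\hat k_n\|_{\mathcal B}=\infty$. We use the fact that i.i.d. nonnegative $X_n$ with infinite mean satisfy $\limsup_n X_n/n=\infty$ almost surely.

*RFSF-DP.* For $p<2$, apply (C.2) with $\mu=\delta_{\mathbf w}$ and $R=|w_1|\wedge|w_2|$, whenever this is at least $R_0$. For $p\ge2$, apply Lemma C.1(b). In both cases the failure of (3.1) gives $\mathbb E\|\kappa_{\mathbf w}\|_{\mathcal B}=\infty$. Positive semidefiniteness gives $\|\tilde k_n^{\rm DP}\|_{\mathcal B}\ge\|\kappa_{\mathbf w_n}\|_{\mathcal B}/n$, and the claim follows.

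*RFSF, $p\ge2$.* If $|w_n^{(1)}|\ge R_0$, Lemma C.1(b) gives
$$\|\tilde k_n\|_{\mathcal B}\ge\frac cn\,|w_n^{(1)}|^{2p-2}\,\min_i\tilde\Lambda_2(A_i)\prod_{r\ge3}\tilde\Lambda_r(A_1).$$
The empirical factors have positive limits, so the claim follows.

*RFSF, $p<2$.* Fix $K\ge R_0$. Put $t_j=K2^{j/p}$ and $s_j=2^j\Lambda(|w|\ge t_j)$. The failure of (3.1) means that $\int_0^\infty t^{2p-1}\Lambda(|w|\ge t)^2dt=\infty$, so $\sum_js_j^2=\infty$.

Let $E_j$ be the event that $|w_q^{(1)}|\ge t_j$ and $|w_{q'}^{(2)}|\ge t_j$ for some $q,q'\in(2^{j-1},2^j]$. These events are independent, and $\mathbb P[E_j]\ge c(1\wedge s_j)^2$. So infinitely many of them occur. On $E_j$, (C.2) with $n=2^j$ and $R=t_j$ gives
$$\|\tilde k_n\|_{\mathcal B}\ge c\,\frac{t_j^{2p}}{n^2}\prod_{r\ge3}\tilde\Lambda_r(A_1)=cK^{2p}\prod_{r\ge3}\tilde\Lambda_r(A_1).$$
Now let $K\to\infty$ along the integers.

*RFSF-TRP.* Condition on the frequencies. By the previous cases, there are $n_j$ and $z_j\in\mathcal B$ with $\tilde k_{n_j}(z_j,z_j)\to\infty$ and $\sum_j1/n_j<\infty$. Hypercontractivity gives $\mathbb E_\zeta\Psi_q(z)^4\le9^m\tilde k_n(z,z)^2$. By Chebyshev's inequality, the event $\tilde k_{n_j}^{\rm TRP}(z_j,z_j)<\frac12\tilde k_{n_j}(z_j,z_j)$ has probability at most $4\cdot9^m/n_j$. The Borel–Cantelli lemma finishes the proof. ∎

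**Proof of Theorem 3.3.** Choose $h_j\to0$ with $1-k(h_j)\ge c|h_j|^p$, and let $z_j=z_{1/|h_j|,h_j}$ be as in Lemma C.1(a). Let $f_j\in L^2(\Lambda^{\otimes m})$ be the function $\mathbf w\mapsto F_{\mathbf w}(z_j)$. The lemma gives
$$\|f_j\|^2\ge c\,|h_j|^{-2p}(1-k(h_j))^2\ge c_1>0,$$
and $f_j\to0$ pointwise. The unit vectors $f_j/\|f_j\|$ thus tend to zero pointwise, and hence weakly. After passing to a subsequence, their pairwise inner products have modulus at most $1/4$.

Suppose that $\Phi$ has uniform error at most $c_1/4$. By (2.1), the vectors $\Phi(z_j)/\|f_j\|$ have squared norms in $[3/4,5/4]$ and pairwise inner products at most $1/2$. They form an infinite bounded set in $\mathbb R^D$ with pairwise squared distances at least $1/2$, which is impossible. ∎

**Proof of Theorem 3.4.** *Upper bounds.* We have $\lambda_j\le C2^{-\alpha j}$. For RFSF or RFSF-DP, let $\hat\Lambda$ be the empirical measure with $\hat k_n=\int\kappa_{\mathbf w}\,d\hat\Lambda$. Put $G_{\mathbf j}=\int_{\Omega_{\mathbf j}}G_{\mathbf w}\,d(\hat\Lambda-\Lambda^{\otimes m})$. Corollary B.3 gives
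$$\mathbb E\|\hat k_n-k_m\|_{\mathcal B}\le C\sum_{\mathbf j}H_{\mathbf j}^2\,2^{2\epsilon|\mathbf j|}\,\mathbb E\|G_{\mathbf j}\|_{L^\gamma},\tag{D.4}$$
where $\epsilon=d/\gamma>0$ can be taken arbitrarily small.

For RFSF-DP, Lemma A.2 gives $\mathbb E\|G_{\mathbf j}\|_{L^\gamma}\le Cn^{-\theta}2^{-\alpha(1-\theta)|\mathbf j|}$. By (B.7), the series (D.4) is $O(n^{-\theta})$ whenever $\alpha(1-\theta)>\bar p$.

For RFSF, $G_{\mathbf j}$ is a difference of two products of $m$ factors. Exchange the factors one at a time. Apply Lemma A.2 to the exchanged factor, and bound each other factor by $\tilde\Lambda_r(\Omega_{j_r})$ or $\lambda_{j_r}$. Independence gives
$$\mathbb E\|G_{\mathbf j}\|_{L^\gamma}\le Cn^{-\theta}\,2^{-\alpha|\mathbf j|}\sum_r2^{\alpha\theta j_r}.$$
Insert this into (D.4), and bound the maximum in $H_{\mathbf j}^2$ by the sum over $\pi$. For fixed $r$ and $\pi$, the series factorizes into sums over one or two indices. Each of these is at most
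$$2\sum_{0\le j\le l}2^{(2-\alpha+2\epsilon)j}\,2^{(2p-2-\alpha+\alpha\theta+2\epsilon)l}.$$
This is finite for small $\epsilon$ provided that $\big((2-\alpha)\vee0\big)+2p-2-\alpha+\alpha\theta<0$. That condition is $\theta<\theta^*$.

For RFSF-TRP, take expectations in (D.3). Since $\mathbb E\tilde\lambda_{\mathbf j}=\lambda_{\mathbf j}$ and $\alpha>\bar p$, (B.7) gives $\mathbb E\|\tilde k_n^{\rm TRP}-\tilde k_n\|_{\mathcal B}\le Cn^{-1/2}$.

*Lower bounds.* Let $\bar\kappa_{w_1}$ be the mean of $\kappa_{\mathbf w}$ over $w_2,\dots,w_m$. Each of the three estimators has conditional mean $n^{-1}\sum_q\bar\kappa_{w_q^{(1)}}$ given the $w_q^{(1)}$. By Jensen's inequality, a lower bound on the expected error of this average applies to all three.

Take a sequence $z\in\mathcal B$ with $m$ steps that alternate between $h$ and $-h$. Choose the small vector $h$ so that $\cos(w\cdot h)$ is not $\Lambda$-almost surely constant. This is possible because the support of $\Lambda$ contains points of different norms. Then
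$$\bar\kappa_w(z,z)=2^m(1-\cos w\cdot h)(1-k(h))^{m-1}$$
is bounded and has positive variance. The central limit theorem gives the lower bound $cn^{-1/2}$.

It remains to treat $\theta^*<1/2$. For i.i.d. Bochner integrable kernels $K_q$ with mean $k_m$, symmetrization gives
$$\mathbb E\Big\|\frac1n\sum_{q\le n}K_q-k_m\Big\|_{\mathcal B}\ge\frac1{2n}\Big(\mathbb E\max_{q\le n}\|K_q\|_{\mathcal B}-\|k_m\|_{\mathcal B}\Big).\tag{D.5}$$

For $|w|\ge R_0$ we have $\|\bar\kappa_w\|_{\mathcal B}\ge c|w|^{2p-(\alpha\wedge2)}$. If $p<2$, this follows from (C.2) with $R=|w|$, because $\mathbb E(1\wedge|w'|/R)^2\ge cR^{-(\alpha\wedge2)}$. If $p\ge2$, then $\alpha>2$, and it follows from Lemma C.1(b). With probability at least $c$, some $q\le n$ has $|w_q^{(1)}|\ge n^{1/\alpha}$. So (D.5) gives the lower bound $cn^{-1+(2p-(\alpha\wedge2))/\alpha}$. This settles RFSF and RFSF-TRP, and also RFSF-DP when $p\ge2$.

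Finally, consider RFSF-DP with $p<2$. The event that $|w_1|\wedge|w_2|\ge n^{1/(2\alpha)}$ and $w_3,\dots,w_m\in A_1$ has probability at least $c/n$. On this event, $\|\kappa_{\mathbf w}\|_{\mathcal B}\ge cn^{p/\alpha}$ by (C.2). So (D.5) with $K_q=\kappa_{\mathbf w_q}$ gives the lower bound $cn^{-1+p/\alpha}$. ∎

**Proof of Theorem 3.6.** Unbiasedness follows from (2.1). On $\Omega_{\mathbf j}$, the weight $\prod_r\rho(w_r)^{-1}$ is at most $C2^{-\bar p|\mathbf j|}$. Also $(\Lambda^\star)^{\otimes m}(\Omega_{\mathbf j})\le C2^{-(\alpha-\bar p)|\mathbf j|}$.

Apply (D.4) to the weighted empirical measure, and then Lemma A.2 with $\theta=1/2$. By (B.7), for small $\epsilon$,
$$\mathbb E\|\tilde k_n^\star-k_m\|_{\mathcal B}\le\frac C{\sqrt n}\sum_{\mathbf j}2^{(2\epsilon-(\alpha-\bar p)/2)|\mathbf j|}\le\frac C{\sqrt n}.$$
By (D.2) and (B.7), each weighted summand has norm at most $C$. Changing one $\mathbf w_q$ therefore changes the uniform error by at most $2C/n$. The bounded differences inequality completes the proof. ∎
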